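# A Short Proof of Logarithmic Regret under Adversarial Transaction Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Brown and Zhang that universal portfolios obtain regret $O(n\log T)$ when returns and monotone transaction costs are both adversarial. We record each rebalancing as a matrix of transfers between assets. By Jensen's inequality, the wealth left after costs is superadditive in this matrix, and this one fact replaces both the trade scheduling argument and the Lipschitz estimate of the original proof. The resulting bound, $(n-1)\left(\log(2+\frac{T}{n-1})+3\right)$, holds for all nonnegative returns and involves no Lipschitz constant. We also show that monotonicity must refer to marginal cost, as it does in the original analysis: if only average cost is monotone, the algorithm can have linear regret.

## 1 Introduction

An investor who divides her money among many constant rebalanced portfolios does nearly as well as the best of them, whatever the market does. This is the idea behind the universal portfolio of Cover [1991], which Blum and Kalai [1997] extended to percentage commissions. For a large investor, however, trading costs are nonlinear and change from day to day. Brown and Zhang let an adversary choose these costs. Their main result (their Theorem 1) is that a universal portfolio over a grid, UP-M, still obtains regret $O(n\log T)$ for $n$ assets and $T$ rounds, provided that costs are Lipschitz and monotone.

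A proof must show two things: that the grid portfolios do not harm each other by trading in the same market, and that some grid portfolio is nearly optimal. Brown and Zhang treat the first by crossing opposite orders, interleaving the rest asset by asset in a round-robin schedule, and letting the increments of the schedule tend to zero. They treat the second by a separate Lipschitz estimate over an $\epsilon$-net. In this paper, we observe that both claims are instances of one inequality, which says that merging two trades never loses money.

### 1.1 Our Contributions

**A single inequality.** We derive the theorem from one application of Jensen's inequality (Lemma 1), with no schedule, limit or continuity estimate. The entire proof is in Section 3 and uses no outside results.

**Fewer hypotheses.** The original sketch passes from $\ell_1$-closeness of two portfolios to a bound on the ratio of their wealths. That step needs further argument when returns are unbounded or costs approach 1. Our proof covers both situations, and does not use the Lipschitz hypothesis.

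**Scope of the model.** Section 4, which is not needed for the main theorem, examines other readings of the verbally stated cost assumption. We give bounds for two other billing conventions, and a counterexample when marginal cost is replaced by average cost.

### 1.2 Related Work

**Universal portfolios.** The argument closest to ours is that of Blum and Kalai [1997] for fixed percentage commissions, and we borrow its outline. They bound the algorithm's wealth below by an average over portfolios, and they compare the optimum $\mathbf{x}^*$ with portfolios satisfying $\mathbf{x}\ge\lambda\mathbf{x}^*$ coordinatewise. Their comparison pays the commission rate on an extra trade from $\mathbf{x}^*$ to $\mathbf{x}$. Our addition is that the comparison follows from the same inequality as the averaging step, for any convex cost. The adversarial model, the algorithm and the $O(n\log T)$ statement are due to Brown and Zhang, and we know of no other proof of their theorem.

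**Pooled trades and convex costs.** The benefit of netting trades is well known. It is used by Blum and Kalai [1997], and recently by Devanathan et al. [2026] and Xie et al. [2026]. Dividing a convex cost among its users is also classical, and the schedule of Brown and Zhang resembles the serial rule of Moulin and Shenker [1992]. Transfer matrices come from the currency market model of Kabanov [1999]. The superadditivity in Lemma 1 is the standard property of perspective functions [Boyd and Vandenberghe, 2004].

### 1.3 Notation

We write $\Delta(n)$ for the simplex, with $n\ge2$, and $\mathbf{u}_n$ for its center. The symbol $\otimes$ is the coordinatewise product, $\mathbf{1}$ is the all-ones vector, and $\|\cdot\|$ is the sum of the absolute entries of a vector or matrix. Inequalities between vectors or matrices are entrywise.

## 2 Setting

We work in the model of Brown and Zhang. The investor starts with wealth 1 in the portfolio $\mathbf{x}_0=\mathbf{u}_n$. In round $t$ she trades to $\mathbf{x}_t\in\Delta(n)$, pays a fraction $c_t(\mathbf{x}_t,\mathbf{x}_{t-1})$ of her wealth, and receives returns $\mathbf{r}_t\in\mathbb{R}^n_+$. Her final wealth is

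$$\prod_{t=1}^T \mathbf{r}_t^\top\mathbf{x}_t\,\big(1-c_t(\mathbf{x}_t,\mathbf{x}_{t-1})\big). \tag{1}$$

Each $c_t$ takes values in $[0,1]$, the upper bound being implicit in the model's objective $\log(1-c_t)$. We set $\mathbf{r}_0=\mathbf{1}$.

Costs are charged on the amounts traded. A portfolio $\mathbf{y}$ held in round $t-1$ drifts to $\mathbf{d}_t(\mathbf{y})$, and

$$c_t(\mathbf{x},\mathbf{y})=\Phi_t\big(\mathbf{x}-\mathbf{d}_t(\mathbf{y})\big),\qquad \mathbf{d}_t(\mathbf{y})=\frac{\mathbf{r}_{t-1}\otimes\mathbf{y}}{\mathbf{r}_{t-1}^\top\mathbf{y}}.$$

If the denominator vanishes, there is no wealth left to trade. Both $\mathbf{r}_t$ and $\Phi_t$ are adversarial. For example, the proportional costs in Section 5.4 of Brown and Zhang are $\Phi_t(\mathbf{z})=\frac C2\|\mathbf{z}\|$.

The constant rebalanced portfolio $\mathbf{x}$ earns

$$W_T(\mathbf{x})=\prod_{t=1}^T\mathbf{r}_t^\top\mathbf{x}\,\big(1-c_t(\mathbf{x},\mathbf{x})\big),$$

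and an algorithm with final wealth $W$ has regret $\mathrm{Reg}(T)=\sup_{\mathbf{x}}\log W_T(\mathbf{x})-\log W$. We assume that some $W_T(\mathbf{x})$ is positive, since otherwise there is nothing to compete with.

## 3 Logarithmic Regret via Superadditivity

Brown and Zhang assume that costs split across assets and that the cost per unit grows with the size of the trade. Their proof (their Section 7.1) takes costs to be nonnegative and this unit cost to be the marginal one. In symbols, the assumption reads as follows.

**Assumption 1 (Cost Monotonicity).** *We have $\Phi_t(\mathbf{z})=\sum_i\phi_{t,i}(\mathbf{z}(i))$ with $\phi_{t,i}\ge0$ and $\phi_{t,i}(0)=0$. Marginal cost is nondecreasing in the amount bought or sold, that is, $\phi_{t,i}$ is convex on $[0,1]$ and on $[-1,0]$.*

Since $\phi_{t,i}$ is smallest at $0$, it is convex on all of $[-1,1]$. Hence $\Phi_t$ is convex with $\Phi_t(\mathbf{0})=0$, and we will not use the decomposition across assets again.

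UP-M keeps one account for each grid portfolio, and the market charges for their combined order. As in the original analysis, each account pays its share from its own holdings, and the algorithm's wealth $W_T^{\text{UP-M}}$ is the total over accounts.

> **Algorithm 1** Universal Portfolios with Memory (UP-M), after Brown and Zhang
>
> **Input:** an integer $N\ge T+n-1$
>
> Let $\mathbf{x}^{(1)},\dots,\mathbf{x}^{(K)}$ be the $K=\binom{N+n-1}{n-1}$ points of $\Delta(n)$ whose coordinates are multiples of $1/N$. Give each an account with wealth $w_k=1/K$.
>
> **for** $t=1$ to $T$, ignoring empty accounts, **do**
> 1. Submit the order $\mathbf{Z}=\sum_k w_k\big(\mathbf{x}^{(k)}-\mathbf{d}_t(\mathbf{x}^{(k)})\big)$. Observe $\Phi_t$ and the bill $B=w\,\Phi_t(\mathbf{Z}/w)$, where $w=\sum_k w_k$.
> 2. Divide $B$ into shares satisfying $0\le B_k\le w_k\,c_t(\mathbf{x}^{(k)},\mathbf{x}^{(k)})$.
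> 3. Observe $\mathbf{r}_t$ and set $w_k\leftarrow(w_k-B_k)\,\mathbf{r}_t^\top\mathbf{x}^{(k)}$.
>
> **end for**

By symmetry of the grid, the initial accounts add up to $\mathbf{u}_n$.

**Theorem 1.** *For any returns $\mathbf{r}_t\in\mathbb{R}^n_+$ and any costs satisfying Assumption 1, step 2 of* UP-M *is always feasible. However it is carried out, $\mathrm{Reg}(T)\le\log K+2(n-1)$. In particular, for $N=T+n-1$,*

$$\mathrm{Reg}(T)\le(n-1)\left(\log\Big(2+\frac{T}{n-1}\Big)+3\right)=O(n\log T).$$

A *plan* for round $t$ is a matrix $M\in\mathbb{R}_+^{n\times n}$, where $M_{ij}$ is the wealth moved from asset $i$ to asset $j$ and the diagonal records wealth that stays in place. Row $i$ must vanish if $\mathbf{r}_{t-1}(i)=0$. A plan involves total wealth $\|M\|$ and places the order $M^\top\mathbf{1}-M\mathbf{1}$. The wealth it leaves after costs is

$$V_t(M)=\|M\|\left(1-\Phi_t\Big(\frac{M^\top\mathbf{1}-M\mathbf{1}}{\|M\|}\Big)\right),\qquad V_t(0)=0.$$

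Clearly $V_t(aM)=aV_t(M)$ for $a\ge0$.

**Lemma 1.** *For any plans $M$ and $M'$,*

$$V_t(M+M')\ \ge\ V_t(M)+V_t(M')\ \ge\ V_t(M).$$

*Proof.* We may assume both plans are nonzero. The argument of $\Phi_t$ for $M+M'$ is the average of its arguments for $M$ and $M'$, with weights proportional to $\|M\|$ and $\|M'\|$. So the first inequality is Jensen's. The second holds because $V_t(M')=\|M'\|(1-c_t(\mathbf{x},\mathbf{y}))\ge0$, where $\mathbf{x}\propto M'^\top\mathbf{1}$ and $\mathbf{r}_{t-1}\otimes\mathbf{y}\propto M'\mathbf{1}$. $\square$

*Proof of Theorem 1.* One way to rebalance to $\mathbf{x}$ is to distribute each holding in the proportions $\mathbf{x}$. This is the plan $M_t(\mathbf{x})=(\mathbf{r}_{t-1}\otimes\mathbf{x})\,\mathbf{x}^\top$. Its row sums are $\mathbf{r}_{t-1}\otimes\mathbf{x}$ and its column sums are $(\mathbf{r}_{t-1}^\top\mathbf{x})\,\mathbf{x}$, so

$$V_t(M_t(\mathbf{x}))=\mathbf{r}_{t-1}^\top\mathbf{x}\,\big(1-c_t(\mathbf{x},\mathbf{x})\big),\qquad W_T(\mathbf{x})=\mathbf{r}_T^\top\mathbf{x}\prod_{t=2}^TV_t(M_t(\mathbf{x})). \tag{2}$$

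The second identity uses $c_1(\mathbf{x},\mathbf{x})=\Phi_1(\mathbf{0})=0$.

*Pooling.* At the start of round $t$, write $w_k=a_k\,\mathbf{r}_{t-1}^\top\mathbf{x}^{(k)}$ with $a_k\ge0$. The plan $\sum_ka_kM_t(\mathbf{x}^{(k)})$ has total wealth $w$ and places the order $\mathbf{Z}$. By Lemma 1 and (2),

$$w-B=V_t\Big(\sum_ka_kM_t(\mathbf{x}^{(k)})\Big)\ \ge\ \sum_kw_k\big(1-c_t(\mathbf{x}^{(k)},\mathbf{x}^{(k)})\big).$$

Thus $B$ is at most the sum of the caps in step 2, and dividing it in proportion to those caps is feasible. Under any feasible division, account $k$ ends with at least $W_T(\mathbf{x}^{(k)})/K$.

*Rounding.* Fix $\mathbf{x}^*\in\Delta(n)$ and let $\lambda=(N-n+1)/N$. The integers $\lceil\lambda N\mathbf{x}^*(i)\rceil$ sum to less than $\lambda N+n=N+1$. Raising one of them until the sum is $N$, and dividing by $N$, gives a grid point $\mathbf{x}\ge\lambda\mathbf{x}^*$. Then $M_t(\mathbf{x})-\lambda^2M_t(\mathbf{x}^*)$ is nonnegative, and so is itself a plan. By Lemma 1,

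$$V_t(M_t(\mathbf{x}))\ \ge\ \lambda^2\,V_t(M_t(\mathbf{x}^*)).$$

Combining the two steps with (2), and using $1/\lambda\le1+\frac{n-1}{T}$, we obtain

$$W_T^{\text{UP-M}}\ \ge\ \frac{W_T(\mathbf{x})}{K}\ \ge\ \frac{\lambda^{2T}}{K}\,W_T(\mathbf{x}^*)\ \ge\ \frac{e^{-2(n-1)}}{K}\,W_T(\mathbf{x}^*).$$

The bound for $N=T+n-1$ follows from $\binom ab\le(ea/b)^b$. $\square$

The theorem covers $C$-Lipschitz costs for every $C$, using a grid of $K=O(T^{n-1})$ points that does not depend on $C$. The proof also applies unchanged to convex costs with cross-impact between assets. For fixed $n$, the leading term is within a factor of two of the minimax regret $\frac{n-1}{2}\log T+O(1)$ of the problem without costs [Ordentlich and Cover, 1998].

## 4 Variations on the Cost Model

Here we check how the result depends on the way Assumption 1 is read. Call costs *average-monotone* if they satisfy Assumption 1 with convexity weakened to the condition that $\phi_{t,i}(z)/|z|$ is nondecreasing in $|z|$ on each side of zero. Proofs for this section follow the references.

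### 4.1 Other Billing Conventions

The sizes of trades could be measured net of fees, as in Blum and Kalai [1997]. The accounts can then be replaced by a single sequence of portfolios whose wealth is exactly (1). Alternatively, the market could price each account's order separately, with no cumulative impact. For these two variants we use the Lipschitz hypothesis together with a margin $\delta$. This margin is not needed in Theorem 1, and is used tacitly in the original Lipschitz estimate.

**Proposition 2.** *Suppose each $c_t$ is $C$-Lipschitz in both arguments and $c_t(\mathbf{x},\mathbf{x})\le1-\delta$ for all $\mathbf{x}$, where $\delta>0$. Then $\mathrm{Reg}(T)\le\log K+(n-1)(1+4C/\delta)$ in each of the following cases.*

*(a) Each $\Phi_t$ is convex, costs are defined by*
$$1-c_t(\mathbf{x},\mathbf{y})=\max\{s\in[0,1]: s+\Phi_t(s\mathbf{x}-\mathbf{d}_t(\mathbf{y}))\le1\},$$
*and the investor, seeing $c_t$ as she trades, earns (1) with*
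$$\mathbf{x}_t\propto\sum_kW_{t-1}(\mathbf{x}^{(k)})\big(1-c_t(\mathbf{x}^{(k)},\mathbf{x}^{(k)})\big)\,\mathbf{x}^{(k)}.$$

*(b) Costs are average-monotone, and each account of* UP-M *is billed $w\,\Phi_t(\mathbf{Z}_k/w)$ for its own order $\mathbf{Z}_k$.*

### 4.2 Insufficiency of Average Monotonicity

When impact accumulates across accounts, as it does for Brown and Zhang, average monotonicity does not suffice. The caps in step 2 may be infeasible, and dropping them does not help. Theorem 1 therefore cannot be extended to this weaker reading.

**Proposition 3.** *Let $n=2$, and run* UP-M *with any grid and any deterministic online rule for dividing the bill into nonnegative shares. There are returns in $[\frac12,\frac32]^2$ and $3$-Lipschitz average-monotone costs with values in $[0,\frac12]$ for which $\mathrm{Reg}(T)=\Omega(T)$.*

## References

Avrim Blum and Adam Kalai. Universal portfolios with and without transaction costs. In *Proceedings of COLT*, pages 309–313, 1997. Journal version in *Machine Learning*, 35(3):193–205, 1999.

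Stephen Boyd and Lieven Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

William Brown and Yikai Zhang. Online portfolio selection with adversarial transaction costs. Manuscript.

Thomas M. Cover. Universal portfolios. *Mathematical Finance*, 1(1):1–29, 1991.

Nikhil Devanathan, Logan Bell, Dylan Rueter, and Stephen Boyd. A distributed method for cooperative transaction cost mitigation. arXiv:2603.07881, 2026.

Yuri M. Kabanov. Hedging and liquidation under transaction costs in currency markets. *Finance and Stochastics*, 3(2):237–248, 1999.

Hervé Moulin and Scott Shenker. Serial cost sharing. *Econometrica*, 60(5):1009–1037, 1992.

Erik Ordentlich and Thomas M. Cover. The cost of achieving the best portfolio in hindsight. *Mathematics of Operations Research*, 23(4):960–982, 1998.

Grace Chengrong Xie, Alvey Qianli Lin, and Wai Ki Ching. Gated payoff-weighted net profit maximization for online portfolio selection with transaction costs. arXiv:2611.29552, 2026.

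## 5 Proofs for Section 4

### 5.1 Proof of Proposition 2

We first show that in both cases the final wealth is at least $\frac1K\sum_kW_T(\mathbf{x}^{(k)})$.

In case (a), let $p_k\propto W_{t-1}(\mathbf{x}^{(k)})$ be probabilities, let $s_k=1-c_t(\mathbf{x}^{(k)},\mathbf{x}^{(k)})$, and let $s=\sum_kp_ks_k$. The definition of the strategy gives

$$s\,\mathbf{x}_t=\sum_kp_ks_k\mathbf{x}^{(k)},\qquad\mathbf{d}_t(\mathbf{x}_{t-1})=\sum_kp_k\,\mathbf{d}_t(\mathbf{x}^{(k)}).$$

By Jensen's inequality, $s+\Phi_t(s\mathbf{x}_t-\mathbf{d}_t(\mathbf{x}_{t-1}))\le1$, so $1-c_t(\mathbf{x}_t,\mathbf{x}_{t-1})\ge s$. The $t$-th factor of (1) is therefore at least

$$s\,\mathbf{r}_t^\top\mathbf{x}_t=\frac{\sum_kW_t(\mathbf{x}^{(k)})}{\sum_kW_{t-1}(\mathbf{x}^{(k)})},$$

and the product telescopes.

In case (b), average monotonicity gives $\Phi_t(\theta\mathbf{z})\le\theta\,\Phi_t(\mathbf{z})$ for $\theta\in[0,1]$. Taking $\theta=w_k/w$ shows that account $k$ pays at most $w_kc_t(\mathbf{x}^{(k)},\mathbf{x}^{(k)})$, as required.

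Now take the grid point $\mathbf{x}\ge\lambda\mathbf{x}^*$ from the proof of Theorem 1. We have $\mathbf{r}_t^\top\mathbf{x}\ge\lambda\,\mathbf{r}_t^\top\mathbf{x}^*$ and $\|\mathbf{x}-\mathbf{x}^*\|\le2(1-\lambda)$. The latter gives

$$1-c_t(\mathbf{x}^*,\mathbf{x}^*)\le\big(1-c_t(\mathbf{x},\mathbf{x})\big)\Big(1+\frac{4C(1-\lambda)}{\delta}\Big).$$

Since $\lambda^{-T}\le e^{n-1}$ and $T(1-\lambda)\le n-1$, multiplying over rounds yields $W_T(\mathbf{x}^*)\le e^{(n-1)(1+4C/\delta)}\,W_T(\mathbf{x})$. $\square$

### 5.2 Proof of Proposition 3

**Construction.** Draw each $\mathbf{r}_t$ independently and uniformly from $\{(\frac32,\frac12),(\frac12,\frac32)\}$, and identify a portfolio with its weight $q$ on asset 2. Call round $t\ge2$ *active* if $\mathbf{r}_{t-1}=(\frac32,\frac12)$. In an active round, $q$ has drifted to $d(q)=q/(3-2q)$. This function is convex and $3$-Lipschitz, with $d(\frac12)=\frac14$ and $d'(\frac12)=\frac34$.

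Let $\epsilon=10^{-5}$ and

$$\phi(z)=z\cdot\min\big\{\epsilon,\ \max\{0,\ z-\tfrac14+2\epsilon\}\big\}.$$

On $[-1,1]$ this function is average-monotone, $1$-Lipschitz, and at most $\epsilon$. Call an active round *charged* if UP-M's order buys at least a $\frac14-\epsilon$ fraction of its wealth in asset 2. This event is determined by earlier rounds. Set $\Phi_t(\mathbf{z})=\phi(\mathbf{z}(2))$ in charged rounds, and $\Phi_t=0$ in all others. Let $a$ and $b$ be the expected numbers of charged and uncharged active rounds, so that $a+b=(T-1)/2$.

Define *loss* as negative log-growth. An investor who pays a fraction $c$ and then holds $q$ has conditional expected loss

$$-\log(1-c)-\tfrac12\log\big(1-(q-\tfrac12)^2\big)\ \ge\ c+\tfrac12(q-\tfrac12)^2 .$$

**The algorithm.** Let $q_t$ be UP-M's overall weight on asset 2 after paying the bill in round $t$. In a charged round it pays $c\ge\epsilon/4-\epsilon^2$. In an uncharged active round there is no bill, so $q_t-d(q_{t-1})<\frac14-\epsilon$. Since $d'\le1$ within $\epsilon/2$ of $\frac12$, one of $q_t$ and $q_{t-1}$ must then be more than $\epsilon/2$ away from $\frac12$. Each $q_t$ is counted in this way at most twice. The expected total loss of UP-M is thus at least

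$$(\epsilon/4-\epsilon^2)\,a+\epsilon^2b/16 .$$

**Two comparators.** The portfolio $q=\frac12$ loses $-\log(1-\epsilon/4)\le\epsilon/4+\epsilon^2$ in each charged round, and nothing in other rounds. The portfolio $q=\frac12-8\epsilon$ has $q-d(q)\le\frac14-2\epsilon$ by convexity of $d$, so it never pays a cost. Its expected loss per round is $-\frac12\log(1-64\epsilon^2)\le33\epsilon^2$. Hence

$$\mathbb{E}[\mathrm{Reg}(T)]\ \ge\ \max\Big\{\epsilon^2\big(b/16-2a\big),\ \ (\epsilon/4-\epsilon^2)\,a-33\epsilon^2T\Big\}.$$

If $a\le T/100$, the first term is at least $\epsilon^2(T/100-1)$. Otherwise the second term is at least $\epsilon^2T$. Some realization of the returns, together with the costs it determines, has regret at least the expectation. $\square$
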